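# Finite obstruction sets for graphs that support highly unsatisfiable 2-CNFs, and hardness for 3-CNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erasing the negations from a sentence in conjunctive normal form (CNF) leaves a hypergraph, which is said to support the sentence. Karve and Hirani proved that four topological minors characterize the simple graphs supporting an unsatisfiable 2-CNF. We extend this from satisfiability to maximum satisfiability. For every $t\ge1$, a finite set of topological minors characterizes the simple graphs supporting a 2-CNF in which every assignment violates at least $t$ clauses. The minimal graphs have between $4t$ and $202t$ edges, and their number is $2^{\Theta(t\log t)}$. Finiteness persists if a bounded number of longer clauses, of bounded length, is allowed. In contrast, for each $k\ge3$ it is $\Sigma_2^p$-complete to decide whether a $k$-uniform hypergraph supports an unsatisfiable $k$-CNF, even for linear hypergraphs of sufficiently large constant maximum degree.

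## 1. Introduction

A CNF is satisfiable when some truth assignment makes all of its clauses true. If it is not, the least number of clauses that an assignment violates measures how far it is from being satisfiable. A CNF carries two kinds of information: a hypergraph, which records the variables in each clause, and the signs of the literals. We ask how many violations can be forced when the hypergraph $H$ is given and the signs may be chosen freely. Call this number $u(H)$.

Karve and Hirani [9] proved that a simple graph $G$ has $u(G)\ge1$ exactly when it has one of four topological minors: two triangles sharing a vertex, two disjoint triangles joined by an edge, $K_4$, or $K_{1,1,3}$. Their sequel [10] states the multigraph version and introduces the corresponding decision problem for hypergraphs, GraphSAT. For edges of size at most three it reports several hundred obstructions, but no complete list. We know of no earlier determination of the complexity of that problem.

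The condition $u(G)=0$ is also the two-colour case of single-conflict colourability, introduced by Dvořák, Esperet, Kang and Ozeki [6]. Casselgren and Eriksson [4] describe these graphs in that language, building on Kostochka and Zhu [11]. Abbasizanjani and Kullmann [1] classify the minimally unsatisfiable 2-CNFs themselves. All these characterizations concern the threshold $u\ge1$. We treat every threshold $u\ge t$.

Sections 2–4 set up the notation and the topological minor relation. Sections 5 and 6 compare $u(G)$ with the maximum frustration index $\ell(G)$ from the theory of signed graphs. Theorem 7 shows that
$$\ell(G)/11\le u(G)\le\ell(G)/2$$
for connected graphs with $\ell(G)\ge2$. It also gives the exact value $u(G)=\lfloor\ell(G)/2\rfloor$ for connected graphs with at most two vertices of odd degree. The factor $11$ comes from the flow theorem of DeVos, Li, Lu, Luo, Zhang and Zhang [5].

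Our main result is Theorem 12 in Section 7. It gives, for every $t$, a finite complete set of obstructions whose sizes are linear in $t$. It also covers hypergraphs for which $\sum_e(|e|-2)$ is bounded. For $t=1$ we recover the four graphs above. For $t\ge2$ we bound the obstructions but do not list them.

Section 8 shows where such characterizations stop. Recognition is $\Sigma_2^p$-complete for clauses of any fixed length $k\ge3$ (Theorem 17), and single-conflict $d$-colourability of simple graphs is $\Pi_2^p$-complete for every fixed $d\ge3$ (Corollary 18). Section 9 discusses the consequences.

## 2. Preliminaries

A *clause* is a disjunction of at least two literals, and a *CNF* is a finite list of clauses. Repetitions are allowed in both, so a unit clause $a$ can be written $a\vee a$. Clauses are counted with multiplicity. We write $+1$ for true and $-1$ for false. An *assignment* on a set $V$ of variables is a vector $x\in\{\pm1\}^V$.

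We use the following $\Sigma_2^p$-complete problem [15]. Given a 3-CNF $\varphi(P,Y)$ on disjoint sets of variables $P$ and $Y$, decide whether some assignment $\xi$ of $P$ makes $\varphi(\xi,Y)$ unsatisfiable.

## 3. Hypergraph associated with a CNF

A *hypergraph* $H$ has finitely many vertices and edges. Each edge $e$ consists of $|e|\ge2$ *slots*, and each slot sits at a vertex. The *degree* of a vertex is the number of slots at it. A *graph* is a hypergraph whose edges all have size two, so loops and parallel edges are permitted unless the graph is called simple. A hypergraph is *linear* if the slots of each edge sit at distinct vertices and any two edges share at most one vertex. The *overhang* of $H$ is
$$w(H)=\sum_{e\in E(H)}(|e|-2).$$

A *signing* $\tau$ gives every slot a sign $\pm1$. Under an assignment $x$, a slot $s$ at $v$ is *true* if $\tau(s)x_v=1$. An edge is *violated* if none of its slots is true. Signings of $H$ are thus the same as CNFs supported on $H$. Put
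$$u(H)=\max_\tau\,\min_x\,\#\{\text{violated edges}\},\qquad \mathcal U_t=\{H: u(H)\ge t\}\quad(t\ge1).$$
Apart from isolated vertices, the simple graphs in $\mathcal U_1$ form the family studied in [9].

## 4. $\mathcal U_t$ is closed under subdivision

To *split* an edge, divide its slots into two nonempty parts, create a new vertex $z$, and make each part an edge by adding to it a slot at $z$. When one part is a single slot, we say that this slot is *subdivided*. For graphs this is ordinary subdivision. Splitting preserves the overhang.

A hypergraph $F$ is a *topological minor* of $H$ if some hypergraph obtained from $F$ by subdivisions is isomorphic to a subhypergraph of $H$. Here subhypergraphs are obtained by deleting edges and isolated vertices. The relation is transitive. The next lemma is a quantitative form of the closure properties in [9].

**Lemma 1.** *Let $e$ be an edge of a hypergraph $H$.*

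a) *$u$ is additive over connected components.*

b) *$u(H)-1\le u(H-e)\le u(H)$.*

c) *If $e$ has a slot at a vertex of degree one, then $u(H-e)=u(H)$.*

d) *Splitting $e$ does not change $u$.*

*Proof.* Parts a) and b) follow from the definition. In c), the vertex of degree one can satisfy $e$ without affecting any other edge.

For d), fix the signs of the old slots and the values of the old vertices. Whatever the signs at $z$, we can use $z$ to satisfy whichever new edge we wish. Hence we can satisfy both new edges if $e$ is satisfied, and at least one otherwise. So $u$ does not increase. If the two slots at $z$ have opposite signs and $e$ is violated, then a new edge is violated for both values of $z$. So $u$ does not decrease. ∎

**Corollary 2.** *If $F$ is a topological minor of $H$, then $u(F)\le u(H)$ and $w(F)\le w(H)$.* ∎

A member of $\mathcal U_t$ is *minimal* if none of its proper topological minors belongs to $\mathcal U_t$. Passing to a proper topological minor decreases $|V|+|E|$. Every member of $\mathcal U_t$ therefore has a minimal member as a topological minor.

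## 5. Graphs with many independent cycles have large frustration

A *signature* of a graph $G$ is a map $\sigma:E(G)\to\{\pm1\}$. An assignment $x$ *frustrates* the edge $e=vv'$ if $\sigma(e)x_vx_{v'}=-1$. The *frustration index* $\ell(G,\sigma)$ is the least number of edges frustrated by an assignment, and
$$\ell(G)=\max_\sigma\ell(G,\sigma).$$
Clearly $\ell$ is additive over components.

**Lemma 3.** *Neither subdividing an edge, nor deleting a vertex of degree one together with its edge, changes $\ell(G)$.*

*Proof.* A vertex of degree one can always be set so that its edge is not frustrated. Suppose $e$ is subdivided into $e_1,e_2$, and put $\sigma(e)=\sigma(e_1)\sigma(e_2)$. The best value of the new vertex frustrates one of $e_1,e_2$ if $e$ is frustrated, and neither otherwise. ∎

The number $\ell(G)$ is the covering radius of the cut code of $G$, as in the work of Solé and Zaslavsky [14]. The following lemma is the usual sphere-covering bound, applied after vertices of small degree have been removed.

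**Lemma 4.** *Let $G$ be a connected graph with $n$ vertices and $m$ edges, and suppose $g=m-n\ge1$. Then $\ell(G)>11g/60$. If $g\ge2$, then $\ell(G)\ge2$.*

*Proof.* Delete vertices of degree one and undo subdivisions for as long as possible. This preserves $g$ and $\ell(G)$. As $g\ge1$, the result is neither a lone vertex nor a single loop, so it has minimum degree at least three. We may therefore assume $2m\ge3n$, that is, $m\le3g$.

A signature is determined by an assignment together with the set of edges it frustrates. The assignments $x$ and $-x$ frustrate the same edges. Hence $2^m\le2^{n-1}\sum_{i\le\ell(G)}\binom mi$, and so
$$2^{g+1}\le\sum_{i\le\ell(G)}\binom{3g}{i}.\tag{1}$$
Let $h$ be the binary entropy function. If $\ell(G)\le\frac{11}{180}\cdot3g$, the right side is at most $2^{3g\,h(11/180)}$. This is less than $2^g$ because $h(11/180)<0.332$, contradicting (1).

If $\ell(G)\le1$, then (1) gives $2^{g+1}\le1+3g$, which fails for $g\ge2$. ∎

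Write $\Theta$ for the graph consisting of two vertices joined by three parallel edges.

**Lemma 5.** *A connected graph $G$ has $\ell(G)\le1$ if and only if deleting vertices of degree one and undoing subdivisions turns it into a lone vertex, a single loop, or $\Theta$.*

*Proof.* These three graphs have $\ell\le1$. For the converse, by Lemma 3 we need only consider $G$ of minimum degree at least three. Then $m-n\ge n/2$, so Lemma 4 gives $m-n=1$ and $n\le2$. Thus $G$ is $\Theta$ or has two loops. Two loops with $\sigma=-1$ are frustrated by every assignment, which excludes the second case. ∎

## 6. Flows turn frustrated edges into violated clauses

A signing $\tau$ of a graph induces the signature $\sigma_\tau(e)=-\tau(s)\tau(s')$, where $s,s'$ are the slots of $e$. For an assignment $x$, let $A(x)$ be the set of violated edges and $B(x)$ the set of edges with two true slots. The edges frustrated by $x$ under $\sigma_\tau$ are exactly those of $A(x)\cup B(x)$. Also $B(x)=A(-x)$.

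Let $e_s$ denote the edge containing the slot $s$. For any weights $f:E(G)\to\mathbb R$, summing over the slots in two ways gives
$$\sum_v x_v\sum_{s\text{ at }v}\tau(s)f(e_s)=2f(B(x))-2f(A(x)).\tag{2}$$
The idea is to choose $\tau$ and positive weights so that the left side vanishes. This is a signed form of the familiar fact that a flow carries equal weight in the two directions across a cut.

The following statement combines Bouchet's criterion for the existence of a nowhere-zero flow [2] with the 11-flow theorem. See [5, Proposition 2.2 and Theorem 1.1].

**Theorem 6** (Bouchet; DeVos, Li, Lu, Luo, Zhang and Zhang). *Let $\sigma$ be a signature of a connected graph $G$ with $\ell(G,\sigma)\ne1$. Suppose there is no bridge $b$ for which a component of $G-b$ has frustration index zero. Then there are a signing $\tau$ with $\sigma_\tau=\sigma$ and a map $f:E(G)\to\{1,\dots,10\}$ such that $\sum_{s\text{ at }v}\tau(s)f(e_s)=0$ at every vertex $v$.*

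The usual formulation allows $1\le|f(e)|\le10$. A negative value is made positive by reversing both signs on its edge.

**Theorem 7.** *Let $G$ be a connected graph.*

a) *$u(G)\le\lfloor\ell(G)/2\rfloor$.*

b) *If $\ell(G)\ge2$, then $u(G)\ge\ell(G)/11$. In particular, $u(G)\ge1$ if and only if $\ell(G)\ge2$.*

c) *If $G$ has at most $2j$ vertices of odd degree, where $j\ge1$ is an integer, then $u(G)\ge(\ell(G)-j)/2$. In particular, equality holds in a) if at most two vertices have odd degree.*

*Proof.* a) Given $\tau$, choose $x$ with $|A(x)|+|B(x)|\le\ell(G)$. One of $x$ and $-x$ violates at most $\ell(G)/2$ edges.

b) By Lemmas 1 and 3 we may assume that $G$ has minimum degree at least two. Choose $\sigma$ with $\ell(G,\sigma)=\ell(G)$. We check the bridge condition of Theorem 6.

Let $b$ be a bridge. Negating an assignment on one side of $b$ changes the status of $b$ alone. Hence, for every signature, the frustration index of $G$ is the sum of those of the two components of $G-b$. Each component contains a cycle, by the degree assumption. Each therefore has a signature of positive frustration index, namely one whose only negative edge lies on a cycle. By the maximality of $\sigma$, both components have positive frustration index under $\sigma$.

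Take $\tau$ and $f$ from Theorem 6. For every $x$, equation (2) gives
$$|B(x)|\le f(B(x))=f(A(x))\le10|A(x)|.$$
Thus $\ell(G)\le|A(x)|+|B(x)|\le11|A(x)|$.

c) Again choose $\sigma$ attaining $\ell(G)$. By Euler's theorem, the edges can be partitioned into at most $j$ trails. Sign the slots in order along each trail, starting arbitrarily and using two rules:

- The second slot of an edge $e$ is signed so that $\sigma_\tau(e)=\sigma(e)$.
- The slot by which the trail leaves a vertex gets the sign opposite to that of the slot by which it has just arrived.

All but at most $2j$ slots are now grouped into pairs of opposite sign at a common vertex. Equation (2) with $f=1$ gives $|B(x)|-|A(x)|\le j$. Hence $2|A(x)|\ge\ell(G)-j$ for every $x$. For $j=1$, integrality gives $u(G)\ge\lfloor\ell(G)/2\rfloor$. ∎

**Remark 8.** Equality in a) can fail with four vertices of odd degree. Form $T$ from $K_4$ by adding, for each triangle, a new vertex adjacent to its three vertices.

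For any signature, extend each of the $16$ assignments of $K_4$ by giving the new vertices the values that frustrate fewest edges. On average these assignments frustrate $3+4\cdot\frac34=6$ edges. With $\sigma\equiv-1$, each of the $12$ triangular faces of $T$ always has a frustrated edge. So $\ell(T)=6$.

Suppose a signing forced three violations. Then $|A|\ge3$ and $|B|\ge3$ always, so all $16$ assignments have $|A|=|B|=3$. On them the left side of (2), with $f=1$, vanishes. The value of a new vertex is the majority of three signed variables of $K_4$. Its multilinear expansion contains their product, and no other vertex contributes this monomial. The three signs at that vertex must therefore sum to zero, which is impossible. Together with c), this gives $u(T)=2$.

**Corollary 9.** *Let $G$ be a connected graph with $n$ vertices and $m$ edges. If $u(G)\ge1$, then $m-n\le60u(G)$. If $u(G)=0$, then $m-n\le1$.*

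*Proof.* Combine Lemma 4 with Theorem 7 b). ∎

## 7. The complete sets of minimal graphs

Call a hypergraph *trimmed* if it satisfies the following conditions:

a) every vertex has degree at least two;

b) every vertex of an edge of size two has degree at least three;

c) no component is $\Theta$.

The empty hypergraph is trimmed.

**Lemma 10.** *Every hypergraph $H$ has a trimmed topological minor $H'$ with $u(H')=u(H)$. It can be found in polynomial time.*

*Proof.* Repeat the following steps while one applies.

- Delete a vertex of degree at most one, together with its edge if it has one.
- Delete a component that is a single loop or $\Theta$. Both have $u=0$ by Theorem 7 a).
- If a vertex $z$ of degree two lies in an edge $vz$ of size two with $v\ne z$, move the other slot at $z$ to $v$, and delete $z$ and $vz$. This undoes a subdivision.

Each step preserves $u$ by Lemma 1 and decreases $|V|+|E|$. When no step applies, the hypergraph is trimmed. ∎

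**Lemma 11.** *Every trimmed hypergraph $H$ satisfies $|E(H)|\le180\,u(H)+13\,w(H)$.*

*Proof.* Call an edge *long* if its size is at least three. There are at most $w(H)$ long edges, and together they have at most $3w(H)$ slots. Let $G$ be the graph formed by the other edges and their ends.

Consider a component $K$ of $G$ with $n_K$ vertices and $m_K$ edges. Let $p_K$ be the number of slots of long edges at vertices of $K$. Every vertex of $K$ has degree at least three in $H$, so $3n_K\le2m_K+p_K$. Equivalently,
$$m_K\le3(m_K-n_K)+p_K.$$

If $u(K)\ge1$, Corollary 9 gives $m_K\le180u(K)+p_K$.

Suppose $u(K)=0$. If $p_K=0$, then $K$ is a component of $H$ with minimum degree at least three. Theorem 7 b) and Lemma 5 then give $K=\Theta$, which is excluded. So $p_K\ge1$, and Corollary 9 gives $m_K\le3+p_K\le4p_K$.

Now $\sum_Ku(K)=u(G)\le u(H)$ and $\sum_Kp_K\le3w(H)$. Hence $|E(G)|\le180u(H)+12w(H)$. Adding the long edges finishes the proof. ∎

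Let $M(t,W)$ be the set of minimal members of $\mathcal U_t$ with overhang at most $W$. Let $M_t$ be the set of simple graphs in $\mathcal U_t$ that have no simple proper topological minor in $\mathcal U_t$. Both sets are taken up to isomorphism.

**Theorem 12.** *Let $t\ge1$ and $W\ge0$ be integers.*

a) *A hypergraph of overhang at most $W$ belongs to $\mathcal U_t$ if and only if it has a topological minor in $M(t,W)$. This set is finite, and each of its members has at most $180t+13W$ edges.*

b) *A simple graph supports a 2-CNF in which every assignment violates at least $t$ clauses if and only if it has a topological minor in $M_t$. This set is finite, and each of its members has between $4t$ and $202t$ edges.*

c) *$|M_t|=2^{\Theta(t\log t)}$ as $t\to\infty$.*

*Proof.* The equivalences in a) and b) follow from Corollary 2 and the definitions. It remains to prove the bounds.

a) Let $F\in M(t,W)$. Minimality and Lemma 10 show that $F$ is trimmed. Minimality and Lemma 1 b) show that $u(F)=t$. Lemma 11 now bounds the number of edges. Since $F$ has no isolated vertices and at most $2|E(F)|+W$ slots, there are only finitely many possibilities for $F$.

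b) On a simple graph, a uniformly random assignment violates each clause with probability $1/4$. Every simple graph in $\mathcal U_t$ therefore has at least $4t$ edges.

Let $G\in M_t$, and let $F\in M(t,0)$ be a topological minor of $G$. Suppose that $F$ has $\lambda$ loops, and that its other edges fall into parallel classes of sizes $\mu_1,\mu_2,\dots$. Form a simple graph $F^*$ by subdividing every loop twice, and all but one edge of each parallel class once. Every simple subdivision of $F$ is isomorphic to a subdivision of $F^*$. Thus $F^*\in\mathcal U_t$ is a topological minor of $G$, and so $G\cong F^*$.

Consider the signature of $F$ that is negative exactly on the loops and on $\lfloor\mu_i/2\rfloor$ edges of the $i$th class. It shows that $\ell(F)\ge\lambda+\sum_i\lfloor\mu_i/2\rfloor$. By minimality, every component of $F$ has $u\ge1$, so Theorem 7 gives $\ell(F)\le11t$. Therefore
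$$|E(G)|=|E(F)|+2\lambda+\sum_i(\mu_i-1)\le180t+2\ell(F)\le202t.$$

c) There are $t^{O(t)}$ graphs with at most $202t$ edges and no isolated vertices. This gives the upper bound.

For the lower bound, let $t\ge125$. Choose $R$ uniformly among the simple graphs with $t$ labelled vertices and $62t$ edges. Summing Corollary 9 over its at most $t$ components gives $61t\le60u(R)+t$. Hence $R$ always belongs to $\mathcal U_t$, and it contains a subdivision of some member of $M_t$.

Up to isomorphism, a fixed member of $M_t$ has at most $\binom{203t}{t}\le2^{203t}$ subdivisions with at most $t$ vertices. Each has at least $4t$ edges, and its vertices can be placed in $R$ in at most $t^t$ ways. Any $4t$ specified edges are all present in $R$ with probability at most $(124/(t-1))^{4t}$. The union bound yields
$$1\le|M_t|\cdot2^{203t}\,t^t\left(\frac{124}{t-1}\right)^{4t}.$$
Thus $|M_t|\ge t^{3t}2^{-O(t)}$. ∎

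**Corollary 13.** *Whether $u(H)\ge t$ can be decided in time $2^{O(t+w(H))}$ plus a polynomial in the size of $H$.*

*Proof.* Apply Lemma 10. If more than $180t+13w(H)$ edges remain, the answer is yes by Lemma 11. Otherwise $O(t+w(H))$ slots and vertices remain, and we try all signings and assignments. ∎

**Remark 14.** For $t=1$ we recover the list of Karve and Hirani as follows. Their four graphs belong to $\mathcal U_1$ by Lemma 5 and Theorem 7.

Conversely, let $G\in\mathcal U_1$ be simple and connected. If two cycles of $G$ share at most one vertex, then one of the two graphs built from triangles is a topological minor of $G$. Otherwise exactly one block contains cycles, and by Lemma 5 it is neither a cycle nor a subdivision of $\Theta$. It therefore contains a subdivision of $\Theta$ with a further ear. If the ear joins the two branch vertices, we obtain $K_{1,1,3}$. If it joins interior vertices of different paths, we obtain $K_4$. Any other position produces two cycles sharing at most one vertex.

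## 8. Recognition is $\Sigma_2^p$-complete for longer clauses

The difficulty in proving hardness is that a reduction cannot prescribe any signs. The next lemma removes this difficulty. A *partial signing* divides the vertices into *fixed* and *free* ones, and specifies the signs of exactly the slots at fixed vertices.

**Lemma 15.** *Let $H$ be a hypergraph with a partial signing in which every free vertex has degree at most three. In polynomial time one can construct a linear hypergraph $H'$, with degrees and edge sizes at most three, such that $H'\in\mathcal U_1$ if and only if the partial signing extends to an unsatisfiable signing of $H$.*

*Proof.* We first use the implication cycles of Tovey [16]. Replace a fixed vertex of degree $q\ge1$ by fixed vertices $v_1,\dots,v_q$, one for each slot. Add the clauses $\neg v_i\vee v_{i+1}$, with indices modulo $q$, and discard isolated vertices. For each choice of the free signs, this preserves satisfiability. After exchanging variables with their negations where necessary, every fixed vertex has two positive slots and one negative slot. Call the result $H_1$.

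Now, for each fixed vertex $v$ of $H_1$, do the following:

- add vertices $v',v''$ and edges $vv',vv''$;
- replace each positive slot at $v$ by two slots in the same edge, one at $v'$ and one at $v''$;
- keep the negative slot at $v$.

Forget all signs, and call the result $H_2$. The vertices $v,v',v''$ have degree three.

Suppose $H_1$ has an unsatisfiable extension. Sign $H_2$ by keeping the signs of the surviving slots, making the replacement slots positive, and using the clauses $v\vee\neg v'$ and $v\vee\neg v''$. In a satisfying assignment, $v$ is true whenever $v'$ or $v''$ is true. Such an assignment would restrict to a satisfying assignment of $H_1$. Hence $H_2\in\mathcal U_1$.

Conversely, suppose every extension on $H_1$ is satisfiable, and take an arbitrary signing of $H_2$. Copy its signs at the free vertices to $H_1$, and let $x$ satisfy the resulting extension. Keep the values of $x$ at the free vertices. For each fixed $v$, choose values for $v,v',v''$ in $H_2$ as follows.

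a) Suppose $x_v=-1$. Set $v$ so that its formerly negative slot is true. Set $v'$ and $v''$ so that they satisfy $vv'$ and $vv''$.

b) Suppose $x_v=1$. The six slots at $v'$ and $v''$ form three pairs: two pairs replace the positive slots, and the third lies in the edges $vv',vv''$. Each pair is entirely false for exactly one of the four values of $(v',v'')$. Choose a value for which every pair has a true slot. At most one of $vv',vv''$ is not yet satisfied, and we set $v$ to satisfy it.

All added edges are satisfied. Each slot of $H_1$ that was true under $x$ is still true or has a true replacement. So the remaining edges are satisfied too, and $H_2\notin\mathcal U_1$.

Finally, split edges until all have size at most three, and then subdivide every slot once. The result $H'$ is linear and has maximum degree at most three. By Lemma 1 d), $u(H')=u(H_2)$. ∎

**Lemma 16.** *Membership in $\mathcal U_1$ is $\Sigma_2^p$-hard for linear hypergraphs with degrees and edge sizes at most three.*

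*Proof.* Let $\varphi(P,Y)$ be an instance of the problem in Section 2. The variables of $Y$ will be fixed vertices. For each $p\in P$, introduce its own fixed vertices $p^+,p^-,a_1,a_2,a_3$ and a free vertex $z$. Replace the literals $p$ and $\neg p$ in $\varphi$ by the positive literals $p^+$ and $p^-$. Add the seven clauses
$$\neg a_i\vee\pm z\quad(i=1,2,3),$$
$$\neg p^+\vee a_1,\qquad\neg p^+\vee a_2,\qquad\neg p^-\vee a_3,\qquad\neg p^-\vee a_1\vee a_2,$$
where the three signs at $z$ are unspecified. These clauses have two properties.

a) The signs $(+,+,-)$ force $p^-$ to be false, and the signs $(+,-,+)$ force $p^+$ to be false.

b) For any signs, the seven clauses have a solution in which exactly one of $p^+,p^-$ is true. Indeed, two of the signs agree. Make the corresponding two $a_i$ true and the third false, and set $z$ accordingly. If the true ones are $a_1,a_2$, make $p^+$ true. Otherwise make $p^-$ true.

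Suppose $\varphi(\xi,Y)$ is unsatisfiable. Use a) to force to false each $p^\pm$ that stands for a literal false under $\xi$. This gives an unsatisfiable extension.

Suppose instead that $\varphi(\xi,Y)$ is satisfiable for every $\xi$. For any extension, the solutions in b) define an assignment $\xi$. Together with a solution of $\varphi(\xi,Y)$ they satisfy the extension. Lemma 15 completes the reduction. ∎

Let $\mathcal C(k,\Delta,\lambda)$ be the class of hypergraphs in which each edge has $k$ slots at distinct vertices, all degrees are at most $\Delta$, and any two edges share at most $\lambda$ vertices. The padding in the next proof follows Kratochvíl, Savický and Tuza [12], who showed that bounded-occurrence $k$-SAT jumps from trivial to NP-complete.

**Theorem 17.** *Fix $k\ge3$ and $\Delta,\lambda,t\ge1$. Either every CNF supported on a member of $\mathcal C(k,\Delta,\lambda)$ is satisfiable, or membership in $\mathcal U_t$ is $\Sigma_2^p$-complete on this class. The second alternative holds whenever $\Delta$ is sufficiently large in terms of $k$, even for $\lambda=1$. It also holds for $\mathcal C(3,4,3)$.*

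*Proof.* The problem is in $\Sigma_2^p$ by the definition of $u$. Suppose the class meets $\mathcal U_1$, and choose $N$ in the intersection with as few edges as possible. Then $u(N)=1$ by Lemma 1 b). Also $\Delta>k$, since otherwise Hall's theorem would give each edge its own vertex with which to satisfy it.

Obtain $D$ from $N$ by moving one slot $s$ to a new vertex $r$, the *root*. Lemma 1 c) and the choice of $N$ give $u(D)=0$. If we give $D$ the signs of an unsatisfiable signing of $N$, then every satisfying assignment makes $s$ true. So some signing of $D$ forces the value of $r$.

Let $H$ be an instance from Lemma 16. Enlarge each edge to size $k$ by adding slots at the roots of fresh copies of $D$, one copy for each added slot. The roots now have degree two, and the result $H^*$ belongs to $\mathcal C(k,\Delta,\lambda)$.

If $u(H)=0$, then for any signing we can satisfy $H$ and the copies of $D$ separately, so $u(H^*)=0$. If $u(H)\ge1$, we can force all the added slots to be false, so $u(H^*)\ge1$. Adding $t-1$ disjoint copies of $N$ gives a reduction to membership in $\mathcal U_t$.

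Unsatisfiable linear $k$-CNFs exist for every $k$ [13], by the following induction starting from $K_4$. Given such a $k$-CNF with $m$ clauses, take new variables $y_1,\dots,y_m$ and a disjoint copy of the CNF for each $\varepsilon\in\{\pm1\}^m$. Add $y_i$ with sign $\varepsilon_i$ to the $i$th clause of copy $\varepsilon$. The result is a linear $(k+1)$-CNF. It is unsatisfiable because every assignment falsifies all the added literals of some copy. This proves the assertion for large $\Delta$.

The last assertion follows from Tovey's unsatisfiable 3-CNF with three distinct variables per clause and at most four occurrences of each variable [16]. ∎

One can also keep clauses of length two and increase the number of truth values. A *conflict* on an edge $vv'$ is one forbidden ordered pair of colours for $(v,v')$. A graph is *single-conflict $d$-colourable* [6] if, for every choice of one conflict per edge, some colouring with $\{1,\dots,d\}$ avoids all the conflicts. The next result parallels the $\Pi_2^p$-completeness of choosability, due to Erdős, Rubin and Taylor [7].

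**Corollary 18.** *For every fixed $d\ge3$, deciding whether a simple graph is single-conflict $d$-colourable is $\Pi_2^p$-complete.*

*Proof.* Membership in $\Pi_2^p$ is immediate. Some simple graphs are not single-conflict $d$-colourable, for example $K_{d,d^d}$ [4, Proposition 3.1]. Take one, $N$, with as few edges as possible. Form $D$ by replacing an edge $vv'$ with $rv'$, where $r$ is new.

For any conflicts on $D$, we can colour $N-vv'$ first. Hence all but at most one of the colours of $r$ extend to $D$. On the other hand, take unavoidable conflicts on $N$. Every valid colouring of $N-vv'$ then gives $v'$ the same colour. A suitable conflict on $rv'$ therefore excludes any prescribed colour at $r$.

Let $H$ be an instance from Lemma 16, and take its vertex–edge incidence graph. Attach, by their roots, $d-2$ copies of $D$ at each node $v\in V(H)$ and $d-|e|$ copies at each node $e\in E(H)$. Call this simple graph $G$.

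Suppose $H$ has an unsatisfiable signing $\tau$. Use the copies of $D$ to restrict each $v$ to two colours, named $\pm1$. Restrict each $e$ to $|e|$ colours, named by its slots. For a slot $s$ of $e$ at $v$, forbid the pair $(-\tau(s),s)$ on $ve$. A valid colouring would select a true slot in every edge of $H$, so none exists.

Suppose $u(H)=0$, and take any conflicts on $G$. The copies of $D$ leave at least $|e|$ colours available at each $e$, and at least two at each $v$. Name two of the latter $\pm1$. Give a slot of $e$ at $v$ the sign $-c$ if the conflict on $ve$ uses the colour named $c$ at $v$. If it uses neither named colour, sign the slot arbitrarily.

Colour $V(H)$ by a satisfying assignment. At each node $e$, the edge corresponding to a true slot excludes no colour. The other $|e|-1$ incidence edges exclude at most one colour each. An available colour remains at $e$, and the colouring extends to the copies of $D$. Thus $G$ is single-conflict $d$-colourable exactly when $u(H)=0$. ∎

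## 9. Conclusion – the reach of finite obstruction sets

### 9.1. Graph minors and fixed signs

Theorem 12 is not an instance of the Robertson–Seymour theorem. Contraction can increase $u$: contracting an edge of $\Theta$ raises it from $0$ to $1$. Moreover, topological minors do not well-quasi-order graphs.

The freedom to choose the signs is central to our proof, and enters through the count in Lemma 4. For frustration with a fixed signature, the analogous finiteness statement is false. Cappello, Naserasr, Steffen and Wang [3] construct infinitely many irreducible critically 3-frustrated signed graphs.

### 9.2. The constants

The linear dependence on $t$ in Theorem 12 is best possible by part b). So is the linear dependence on $W$. Indeed, a single edge on $W+2$ distinct vertices, with a loop at each of them, is a member of $M(1,W)$ with $W+3$ edges.

We do not claim that the constants are optimal. A recent preprint [17] announces a proof of Bouchet's 6-flow conjecture. Using it in place of the 11-flow theorem would replace $11$ by $6$ in Theorem 7, and $180$ and $202$ by $99$ and $111$ in Theorem 12. None of our results depends on that preprint.

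### 9.3. Computational complexity

Theorem 17 shows that the problem $k$GraphSAT of [10], which asks whether every supported CNF is satisfiable, is $\Pi_2^p$-complete for each $k\ge3$.

This restricts any attempt to find a complete list of obstructions for 3-CNFs. Consider any notion of containment for which containing a fixed hypergraph is an NP property. If finitely many obstructions characterized the 3-uniform members of $\mathcal U_1$ under that notion, then $\Sigma_2^p$ would equal NP. So no such list exists unless the polynomial hierarchy collapses. When the number of clauses of length three is bounded and all the others have length two, Theorem 12 provides a finite list for every $t$.
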